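# Sequential Max-Min Bilevel Linear Programming with Random Costs: An Exponential Barrier to Learning and the Role of Degeneracy

Claude

*Autonomous unpublished manuscript*

We study repeated interdiction in which the follower's costs are redrawn in every period, independently across activities, from distributions that the leader does not know. As in two-stage stochastic interdiction, the follower sees the costs before he acts. The leader then observes his entire response and the cost of every activity he performs. With deterministic costs, this feedback is known to reveal an optimal plan within $n$ periods, where $n$ is the number of activities. We prove that with independent random costs no polynomial guarantee of any approximation ratio exists. There are shortest path instances in which the best plan imposes an expected cost of at least $1-\varepsilon$, while every policy can be held to $\varepsilon$ for $2^{n^{1/14}}$ periods. The barrier persists in minimum cost flow interdiction with single-arc closures. It requires degeneracy: if the follower's linear program is nondegenerate, a greedy and robust policy has regret $\tilde O(\sqrt{n\ell T})$ over $T$ periods, where $\ell$ bounds his total activity level. This rate is optimal up to logarithmic factors and holds for arbitrary bounded marginal distributions.

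*Key words:* bilevel programming, stochastic interdiction, learning, incomplete information, selection bias, degeneracy, regret

## 1. Introduction

In a max-min bilevel program a *leader* commits resources in order to raise the optimal cost of a *follower*. Interdiction and attacker-defender models are the main examples. In applications the follower's operating conditions change from day to day, and he can often observe them before he moves. Two-stage stochastic interdiction describes this situation: the leader acts, the data are realized, and the follower solves the realized problem (Cormican et al. 1998, Janjarassuk and Linderoth 2008). These models take the distribution of the data as given. A leader who does not know it has to learn it from what the follower does.

Borrero et al. (2019) developed a theory of such learning for fixed data, extending their work on shortest paths (Borrero et al. 2016). Their leader optimizes against the largest costs consistent with her observations. If she sees the costs of the activities performed, then in every period she either acts optimally or learns a new coefficient. Thus exploitation implies exploration, and she errs in at most $n$ periods although she has exponentially many plans. Borrero et al. (2025) allow random arc costs, with a follower who routes on the basis of their distribution. In that model the observed costs are unbiased.

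This paper asks whether polynomial guarantees survive when the follower sees the realized costs. The observations are then *selected*, because a cost is revealed only when it is low enough for the follower to accept it. We assume that costs are independent, so that the leader has only $n$ one-dimensional distributions to learn. Three lines of work come close to this question without settling it.

(i) Optimism with stochastically dominating distributions gives $\sqrt T$ regret for many monotone problems with independent inputs (Chen et al. 2016, Agarwal et al. 2024, Zhuo and Nagarajan 2026). There the learner's own policy determines which variables are probed.

(ii) In $k$-max bandits with value-index feedback the learner sees only the winning arm and its value (Wang et al. 2023, Chen et al. 2025). Selection is present, but only one item is selected, and its value bounds all the others. A shortest path gives no comparable arc-by-arc description of the rejected paths.

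(iii) Exponential lower bounds are known for cooperative Stackelberg games (Zhao et al. 2023) and for winner feedback with adversarial rewards (Cesa-Bianchi and Papini 2026). The first relies on the players' objectives being aligned. The second allows arbitrary dependence among the arms.

Our main result, Theorem 2, answers the question in the negative. We construct an acyclic network with independent two-point arc costs. Unless the leader's plan is already close to a hidden good plan, the distribution of her entire feedback is the same for all values of the unknown parameters, up to an exponentially small error. She can then do essentially no better than treating her plans as unrelated bandit arms. In this network one resource closes several arcs. Theorem 3 transfers the result to minimum cost flow interdiction in which each resource closes one arc.

We complement the barrier with a positive result, Theorem 1. Call the follower *regular* if a move to an adjacent vertex of his feasible region starts at most one new activity. All nondegenerate linear programs are regular, as are knapsack and matroid followers. For regular followers the optimality conditions turn selection into ordinary censoring. A greedy and robust policy then attains the minimax regret up to logarithmic factors, and it provides a running certificate of near-optimality.

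Section 2 states the model. Section 3 treats regular followers, Section 4 proves the lower bounds, and Section 5 concludes. The proofs for Section 3 and the proof of Theorem 3 are in the appendix.

## 2. Basic Model: Random Costs

The follower has a set $A$ of $n$ activities, and the leader has a finite set $X$ of *plans*. Plan $x$ leaves the follower the nonempty polytope

$$Y(x):=\{y\in\mathbb R_+^{A}:\ \mathbf Fy+\mathbf Lx\le \mathbf f\}.$$

For a cost vector $c$, let $z(x,c):=\min\{c^\top y: y\in Y(x)\}$. Let $y(x,c)$ be the lexicographically smallest minimizer, which is a vertex. We make two assumptions.

**A1:** The leader knows $X$, $\mathbf F$, $\mathbf L$ and $\mathbf f$.

**A2:** The cost vectors $c^1,c^2,\dots$ are independent draws from a product distribution $D=\bigotimes_{a\in A}D_a$ on $[0,1]^A$. The leader does not know $D$.

Assumption A1 sets aside the discovery of new activities, which Borrero et al. (2019) also model. It only strengthens the lower bounds. In each period $t=1,\dots,T$ the leader chooses $x^t\in X$. The follower then sees $x^t$ and $c^t$, responds with $y^t:=y(x^t,c^t)$, and pays $z^t:=z(x^t,c^t)$.

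**Example 1.** In *shortest path interdiction*, $Y(x)$ is the set of unit flows between two nodes of an acyclic network. Each resource $r$ closes a given set of arcs $a$, through the constraints $y_a\le 1-x_r$. ∎

**Example 2.** In *minimum cost flow interdiction*, the follower meets given supplies and demands in a capacitated network. The leader closes a limited number of arcs from a given set of interdictable arcs. ∎

**Example 3.** In the *attacker-defender knapsack problem*, $Y(x)=\{y: 0\le y\le \mathbf 1-x,\ \mathbf b^\top y\le B\}$ with $\mathbf b>0$. Here costs are negated profits in $[-1,0]$. Section 3 applies unchanged with this interval in place of $[0,1]$. ∎

### 2.1. Feedback

After period $t$ the leader observes $y^t$, together with $c_a^t$ for every $a$ such that $y_a^t>0$. In the terminology of Borrero et al. (2019), the feedback is both *Value-Perfect* and *Response-Perfect*.

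### 2.2. Optimality Criteria

A *policy* chooses $x^t$, possibly at random, from the earlier plans and feedback. Define

$$z_D(x):=\mathbb E_{c\sim D}\,z(x,c),\qquad z^*:=\max_{x\in X}z_D(x).$$

Thus $z^*$ is the value of the stochastic interdiction problem with known distribution. With random costs an optimal plan cannot in general be identified with certainty in finite time. We therefore replace time-stability by the *regret*

$$R_T:=\sum_{t=1}^T\big(z^*-\mathbb E\,z^t\big).$$

## 3. Greedy and Robust Policies

### 3.1. Regular Followers

DEFINITION 1. The follower is *regular* if, for every $x\in X$ and all adjacent vertices $y,y'$ of $Y(x)$, at most one activity $a$ satisfies $y_a=0<y'_a$.

Nondegenerate linear programs are regular, because exactly one nonbasic variable enters in a pivot. Regularity is more general. A follower who selects a matroid basis, such as a spanning tree, is regular because adjacent bases differ by one exchange.

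**Example 2 (continued).** Suppose that capacities are integers and that no nonempty proper subset of the nodes has integer net supply. At a vertex, the arcs whose flow is strictly between its bounds form a forest. Each component has integer net supply, so the forest is a spanning tree. Hence the problem is nondegenerate. ∎

**Example 3 (continued).** Along an edge of $Y(x)$, either one coordinate changes or two change in opposite directions. Hence the follower is regular. ∎

A *lower interval* is a set $J\subseteq[0,1]$ that contains $[0,s]$ whenever it contains $s$. Given $x$, an activity $a$, and the costs $c_{-a}$ of the other activities, put

$$J^h:=\{s\in[0,1]:\ y_a(x,(s,c_{-a}))>h\},\qquad h\ge 0.$$

In particular, $J:=J^0$ is the set of costs at which the follower would perform $a$.

LEMMA 1. *Each $J^h$ is a lower interval, and the response is the same for all $c_a\notin J$. If the follower is regular and $c_a\notin J$, then the plan and the feedback determine $J$.*

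Given the past, $J$ is independent of $c_a$. So the leader receives a censored observation of every cost in every period: she sees $c_a$ if $c_a\in J$, and she sees $J$ otherwise.

### 3.2. Policy and Regret Bound

The censoring depends on the leader's earlier decisions, and $J$ is not observed when $c_a$ is. We handle both difficulties by splicing the observations into a partly revealed independent sample. The device is in the spirit of Efron's (1967) redistribution form of the estimator of Kaplan and Meier (1958). Optimistic versions of that estimator appear in Ganchev et al. (2010).

For each activity the leader keeps a *ledger* with entries $k=1,2,\dots$. An entry is either *closed* and holds a value, or *open* and holds a lower interval $C_k$ that its value is known to exceed. Initially all entries are open and $C_k=\emptyset$.

Let $k_1<k_2<\cdots$ be the open entries, and put $C_{k_0}:=[0,1]$. After each period one of the following updates is made, with all replacements simultaneous.

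**U1:** If the cost $c_a$ is observed, take the smallest $i$ with $c_a\notin C_{k_i}$. Close entry $k_i$ with value $c_a$, and replace $C_{k_j}$ by $C_{k_{j-1}}$ for all $j>i$.

**U2:** If $J$ is observed, replace $C_{k_j}$ by $C_{k_j}\cup(J\cap C_{k_{j-1}})$ for all $j\ge1$.

Both updates preserve $C_{k_1}\supseteq C_{k_2}\supseteq\cdots$. After $t$ periods only the first $t$ entries can have changed. Define the *depth*

$$d(s):=\min\{k:\ k\text{ is open and } s\notin C_k\}-1,$$

which is nonincreasing in $s$.

LEMMA 2. *Fix a policy, a regular follower and an activity $a$.*

*(i) The plans and feedback can be realized jointly with independent draws $\xi_1,\xi_2,\dots$ from $D_a$ so that, almost surely and at all times, each closed entry $k$ holds $\xi_k$ and each open entry satisfies $\xi_k\notin C_k$.*

*(ii) The depth $d(s)$ never decreases. It increases in every period in which $s\in J$ and $c_a\ge s$.*

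Put $\beta:=4\ln(32nT^4)$ and $\lambda:=1+\log_2T$. For $0\le j\le\log_2T$, define the interval $Z_j:=\{s:2^j\le d(s)<2^{j+1}\}$. For an interval $I\subseteq Z_j$, let $p_j(I)$ be the fraction of the first $2^j$ entries that are closed with a value in $I$. Set

$$\varphi_j(I):=\Big(\sqrt{p_j(I)}-\sqrt{\beta/2^j}\Big)_+^2,\qquad \hat G_a(s):=\min\Big\{1,\sum_j\varphi_j(Z_j\cap[0,s])\Big\}\quad(s<1),$$

and $\hat G_a(1):=1$. This is a distribution function with finite support. It places all probability not yet accounted for at the highest cost. Let $\hat D^t$ be the product of these distributions at the start of period $t$.

DEFINITION 2. A policy is *greedy and robust* if $x^t\in\arg\max_{x\in X}z_{\hat D^t}(x)$ in every period. We denote the maximum by $\hat z^t$.

THEOREM 1. *Suppose that the follower is regular, and that $y\in[0,1]^A$ and $\sum_ay_a\le\ell$ for all $x\in X$ and $y\in Y(x)$. Then every greedy and robust policy satisfies*

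$$R_T\le 10\sqrt{\beta\lambda^3\,n\ell T}+2n+\ell .$$

*The same bound holds for $\sum_t\mathbb E(\hat z^t-z^t)$. With probability at least $1-1/T$, we have $z^*\le\hat z^t$ for all $t\le T$.*

The leader knows both $\hat z^t$ and $z^t$, so their cumulative difference certifies her performance in real time. Each period requires solving one stochastic interdiction problem with a known distribution, which may be computationally hard.

The rate is optimal up to logarithmic factors. To see this, split the activities into $\ell$ groups of size $n/\ell\ge2$. Let each plan leave exactly one activity open in each group, and require the follower to perform it. This regular instance consists of $\ell$ separate bandit problems. For $T\ge n/\ell$, each has expected regret $\Omega(\sqrt{nT/\ell})$ under a suitable prior (Auer et al. 2002). Independent priors give $\Omega(\sqrt{n\ell T})$ in total.

## 4. Lower Bounds for Degenerate Followers

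A shortest path follower is generally not regular, because a detour starts several arcs at once. The leader learns that the detour was too expensive, but not which arc was responsible. We show that this loss of information can defeat every policy. Write $[q]:=\{1,\dots,q\}$.

THEOREM 2. *Fix $\varepsilon\in(0,1/2)$, $\eta\in(0,1)$ and an integer $q$ with $q^{1-\eta}\ge6$. For every sufficiently large $m$ there is a shortest path instance on an acyclic network with $n=O(m^{3+10/\eta})$ arcs and*

$$X=\Big\{x\in\{0,1\}^{qm}:\ \sum\nolimits_r x_r\le m\Big\},$$

*and there are product distributions $D^\sigma$, $\sigma\in[q]^m$, with marginals supported on at most two points, such that:*

*(i) The follower's cost always lies in $[0,1]$, and $z^*\ge1-\varepsilon$ under every $D^\sigma$.*

*(ii) For every policy there is a $\sigma$ under which $\mathbb E\,z^t\le\varepsilon$ for all $t\le T_m:=(q^{1-\eta}/3)^m$.*

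The leader may know the family $\{D^\sigma\}$ and have unlimited computing power.

COROLLARY 1. *Fix $\varepsilon\in(0,1/2)$. In each of the following cases there are arbitrarily large shortest path instances on which every policy has worst-case regret at least $(1-2\varepsilon)T$:*

*(a) for all $T\le2^{n^{1/14}}$;*

*(b) for all $T\le|X|^{1-\varepsilon}$, with $n$ polynomial in $\log|X|$.*

*Proof.* For (a), take $\eta=0.95$. Then $n\le m^{14}$ for large $m$, and $T_m\ge2^m$. For (b), note that $2^m\le|X|\le(eq)^m$. Take $\eta=\varepsilon/2$ and $q$ so large that $q^{1-\eta}/3\ge(eq)^{1-\varepsilon}$. ∎

Part (a) rules out every regret bound of the form $\mathrm{poly}(n)\,T^{1-\zeta}$ with $\zeta>0$. Part (b) is nearly tight, since treating the plans as unrelated arms gives regret $O(\sqrt{|X|T\log|X|})$ (Auer et al. 2002).

### 4.1. The Network

We use the parameters

$$\delta:=\frac\varepsilon9,\qquad \omega:=\frac\delta{10},\qquad\theta:=\lceil2m\ln q\rceil,\qquad\kappa:=\Big(\frac\delta{\theta^2}\Big)^{1/\eta},\qquad\rho:=\frac{\delta\kappa}\theta,$$

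$$\Gamma:=1-2\rho\kappa+\rho\kappa^2,\qquad\alpha:=\frac{1-2\rho\kappa}\Gamma,$$

$$K:=\lceil\theta\kappa^{\eta-1}\rceil,\qquad H:=K+\Big\lceil\frac\theta{\rho\kappa^2}\Big\rceil,\qquad N:=\Big\lceil\frac{2\theta}{\kappa^2}\Big\rceil .$$

A *random arc* is either *clear*, with cost $0$, or *jammed*, with cost $1$. All random arcs are independent. A path is clear if all its random arcs are clear.

**Blocks.** A block consists of $m$ stages in series. Each stage has $q$ parallel random arcs, labeled $1,\dots,q$. There are two types.

- In a *minus block*, the arc labeled $\sigma_i$ in stage $i$ is clear with probability $\kappa^{1/m}$. The others are always clear.
- In a *plus block*, the arc labeled $\sigma_i$ in stage $i$ is always clear. The others are clear with probability $\kappa^{1/m}$.

Nothing else in the network depends on $\sigma$.

**Resources.** The origin $v_0$ and the destination $v_6$ are joined by a direct arc of cost $1$, by $m$ *decoy* arcs of cost $0$, and by $N$ internally disjoint modules defined below. Resource $(i,v)\in[m]\times[q]$ closes decoy $i$. In every block, it also closes all arcs of stage $i$ except the one labeled $v$.

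A plan is *proper* if it uses exactly one resource $(i,u_i)$ for each $i$. We identify it with $u\in[q]^m$. Every other plan in $X$ leaves a decoy open.

A proper plan leaves one route through each block. If $u$ and $\sigma$ agree in $j$ coordinates, this route is clear with probability

$$b:=\kappa^{j/m}\ \text{ in a minus block},\qquad g:=\kappa/b\ \text{ in a plus block}.\tag{1}$$

We call $u$ *far* from $\sigma$ if $j\le(1-\eta)m$, and *close* otherwise.

**Ladders.** A ladder has a chain $r_0\to r_1\to\dots\to r_H$ of random arcs, each clear with probability $\alpha$. It also has $K$ minus blocks $B_0,\dots,B_{K-1}$. For $0\le k\le H$, an arc of cost $(7-k/H)\omega$ leads from $r_k$ to the start of $B_{k\bmod K}$. The ladder is entered at $r_0$, and its blocks all end at a common exit.

**Modules.** A module has its own nodes $v_1,\dots,v_5$ and the following segments.

| Segment | Contents | Probability of being clear |
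|---|---|---|
| $v_0v_1$ | arc of cost $\omega$, then a plus block | $g$ |
| $v_1v_2$ and $v_5v_6$ | a minus block each | $b$ |
| $v_2v_3$ and $v_4v_5$ | a plus block each | $g$ |
| $v_1v_3$ and $v_4v_6$ | an arc of cost $4\omega$ each | $1$ |
| $v_3v_4$ | a minus block, then an arc clear with probability $\rho$ | $\rho b$ |
| $v_2v_5$ | a plus block, then a ladder | $g$ for the block |

Under a proper plan, the open paths through a module are the following.

| Path | Route | Cost when clear |
|---|---|---|
| $P_1$ | $v_0v_1v_2v_3v_4v_5v_6$ | $\omega$ |
| $P_2$ | $v_0v_1v_2v_3v_4v_6$ | $5\omega$ |
| $P_3$ | $v_0v_1v_3v_4v_5v_6$ | $5\omega$ |
| $Q_k$, $0\le k\le H$ | $v_0v_1v_2v_5v_6$, leaving the chain at $r_k$ | $(8-k/H)\omega$ |
| $P_4$ | $v_0v_1v_3v_4v_6$ | $9\omega$ |

The *outcome* of a module is its cheapest clear path other than $P_4$, or $\emptyset$ if there is none. The outcome is unique, because $P_1$ is clear whenever both $P_2$ and $P_3$ are.

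### 4.2. Distribution of the Feedback

The construction rests on the following exact cancellation.

LEMMA 3. *Fix a proper plan and put $w:=\alpha(1-b)$. The outcomes $P_1$, $P_2$ and $P_3$ have probabilities $\rho\kappa^3$, $\rho\kappa^2(1-\kappa)$ and $\rho\kappa^2(1-\kappa)$. For $0\le k\le H-K$, the outcome $Q_k$ has probability*

$$\rho\kappa^4\alpha^k\,(1-w^K).\tag{2}$$

*Proof.* Since $bg=\kappa$, the path $P_1$ is clear with probability $\rho\kappa^3$. The outcome is $P_2$ exactly when $P_2$ is clear and the route $v_4v_5v_6$ is not. This has probability $\rho\kappa^2(1-\kappa)$. The case of $P_3$ is symmetric.

The outcome is $Q_k$ exactly when three events occur. They concern disjoint sets of arcs and are therefore independent.

First, the segments $v_0v_1$, $v_1v_2$, $v_5v_6$ and the plus block of $v_2v_5$ must be clear. This has probability $\kappa^2$.

Second, $k$ must be the largest index of a clear route through the ladder. Thus the first $k$ chain arcs and $B_{k\bmod K}$ must be clear. Let $h$ be the number of consecutive clear chain arcs after $r_k$. We need $h<K$, since otherwise route $k+K$ is clear. We also need the $h$ distinct blocks $B_{(k+1)\bmod K},\dots,B_{(k+h)\bmod K}$ not to be clear. The probability is

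$$\alpha^kb\sum_{h=0}^{K-1}(1-\alpha)\alpha^h(1-b)^h=(1-\alpha)\alpha^k(1-w^K)\,\frac b{1-w}.\tag{3}$$

Third, none of $P_1,P_2,P_3$ may be clear. In the presence of the first event, one of them is clear exactly when $v_3v_4$ and at least one of $v_2v_3$, $v_4v_5$ are clear. This fails with probability

$$1-\rho b(2g-g^2)=1-2\rho\kappa+\frac{\rho\kappa^2}b=\Gamma\,\frac{1-w}b,\tag{4}$$

where we used $\Gamma\alpha=1-2\rho\kappa$ and $\Gamma(1-\alpha)=\rho\kappa^2$.

The product of $\kappa^2$, (3) and (4) is (2). ∎

Competition within the ladder depends on $\sigma$ through the factor $b/(1-w)$. Competition from $P_1,P_2,P_3$ contributes its reciprocal. Only $w^K$ remains, and it is negligible unless the plan is close to $\sigma$.

*Proof of Theorem 2.* We have $1/\kappa=\Theta(m^{2/\eta})$, $H=O(m^2\kappa^{-3})$ and $N=O(m\kappa^{-2})$. Hence the network has $O(N(H+Km))=O(m^{3+10/\eta})$ arcs.

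(i) The direct arc bounds the follower's cost by $1$. Under the plan $u=\sigma$ we have $b=\kappa$. Each of $P_1,\dots,P_4$ needs both $v_0v_1$ and $v_3v_4$ to be clear, which has probability $\rho\kappa$. Some $Q_k$ is clear with probability at most $\kappa^2\cdot K\kappa$.

Now $N\le3\theta/\kappa^2$ and $K\kappa\le2\theta\kappa^\eta=2\delta/\theta$. So the probability that any module contains a clear path is at most

$$N(\rho\kappa+K\kappa^3)\le3\delta+6\delta=\varepsilon .$$

Otherwise the follower pays $1$. Thus $z^*\ge1-\varepsilon$.

(ii) We compare the real feedback with a simulation that does not involve $\sigma$.

*Step 1: a reference distribution.* Let $\nu$ give $P_1,P_2,P_3$ their probabilities from Lemma 3. Let it give $Q_k$ probability $\rho\kappa^4\alpha^k$ for $k\le H-K$, and put the remaining mass on $\emptyset$. This is a probability distribution, since the assigned masses sum to at most $2\rho\kappa^2+\kappa^2<1$.

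For a far plan, $b\ge\kappa^{1-\eta}$, and hence $w^K\le e^{-Kb}\le e^{-\theta}$. The outcomes $Q_k$ with $k>H-K$ have total probability at most $\alpha^{H-K}\le e^{-\theta}$, because $1-\alpha\ge\rho\kappa^2$. By Lemma 3, the outcome of a module is therefore within total variation distance $2e^{-\theta}$ of $\nu$.

Moreover, for large $m$,

$$1-\nu(\emptyset)\ge\kappa^2\Gamma\,(1-\alpha^{H-K+1})\ge\kappa^2/2.$$

So $N$ independent draws from $\nu$ all equal $\emptyset$ with probability at most $e^{-\theta}$.

*Step 2: simulated feedback.* For an improper plan, report the open decoy preferred by the tie-breaking rule. This is the real feedback, because decoys are the only paths of cost $0$.

For a proper plan, draw $N$ independent outcomes from $\nu$. Report the cheapest of the resulting paths, breaking ties as the follower does, with all its random arcs clear. If all outcomes are $\emptyset$, report the direct arc.

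Whenever some real outcome differs from $\emptyset$, the real feedback is this same function of the real outcomes. Indeed, that outcome costs at most $8\omega$, whereas $P_4$, the direct arc and all paths with a jammed arc cost more. Thus for a far plan the real and simulated feedback are within total variation distance $(2N+1)e^{-\theta}$.

*Step 3: coupling.* Run the policy on the simulation, and draw $\sigma$ uniformly and independently. A given proper plan is close to $\sigma$ with probability at most $2^mq^{-(1-\eta)m}$. So the simulated run uses a close plan by time $T_m$ with probability at most $(2/3)^m$.

Given $\sigma$, couple the real run to the simulated one, period by period, using the same random choices for the policy. By Step 2, the probability that the runs differ by time $T_m$, averaged over $\sigma$, is at most

$$(2/3)^m+T_m(2N+1)e^{-\theta}\le(2/3)^m+(2N+1)q^{-m}.$$

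This is at most $\delta$ for large $m$. Fix a $\sigma$ for which the probability is at most $\delta$. In each period the simulated cost has expectation at most $8\omega+e^{-\theta}$. Therefore $\mathbb E\,z^t\le8\omega+e^{-\theta}+\delta\le\varepsilon$ for all $t\le T_m$. ∎

### 4.3. Single-Arc Closures

In Theorem 2 one resource closes many arcs. With a minimum cost flow follower, the network itself can link these closures.

THEOREM 3. *Fix $\varepsilon\in(0,1/2)$. There are arbitrarily large instances of Example 2, with $n$ arcs, integer supplies and capacities, a cardinality budget and one arc per resource, on which every policy has worst-case regret at least $(1-2\varepsilon)T$ for all $T\le2^{n^{1/14}}$.*

Both regimes therefore occur within minimum cost flow interdiction. With generic supplies, Theorem 1 applies after flows are scaled to $[0,1]$. With integer supplies, learning can take exponentially long.

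## 5. Conclusions

Against a follower who sees the realized costs, observing his entire response and its costs does not ensure efficient learning, even when costs are independent. For regular followers, exploitation still implies exploration, and selection costs only logarithmic factors in worst-case regret. For degenerate followers, the leader may obtain almost none of the optimal value for exponentially many periods.

Several questions remain. Regularity is sufficient for polynomial regret, but we do not characterize all tractable followers. In particular, our results do not cover series-parallel networks, or shortest path interdiction with one arc per resource. We have also not tried to optimize the exponent $1/14$.

## Appendix A: Proofs for Section 3

**Proof of Lemma 1.** Let $y$ and $y'$ be the responses to $c_a=s$ and $c_a=s'$, where $s<s'$. Adding their optimality inequalities gives $(s'-s)(y'_a-y_a)\le0$. Hence each $J^h$ is a lower interval.

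If $c_a\notin J$, the response is the lexicographically smallest minimizer over the face $\{y_a=0\}$. This vertex, call it $y$, does not depend on $c_a$. So $s\notin J$ if and only if $y$ is the response to $(s,c_{-a})$.

Lexicographic tie-breaking amounts to an infinitesimal perturbation of the costs. Hence $y$ is the response to $c$ if and only if $(c^\top e,e)$ is lexicographically positive for every $e=y'-y$ with $y'$ adjacent to $y$. The conditions with $e_a=0$ do not involve $s$, and they hold because $y$ was observed. By regularity, those with $e_a>0$ involve only $s$ and the observed costs. The leader can therefore test them for every $s$. ∎

**Proof of Lemma 2.** (i) We generate the process from the sequence $(\xi_k)$. We maintain the following invariant: given everything generated so far, the variables $\xi_k$ of the open entries are independent with laws $D_a(\,\cdot\mid\overline{C_k})$, where the bar denotes the complement.

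In each period, let the policy choose $x$, draw $c_{-a}$ afresh, and compute $J$. By Lemma 1, the feedback is a function of $x$, $c_{-a}$ and a *report*. The report is the value of $c_a$ if it lies in $J$, and is "censored" otherwise.

Let $r$ be the first index with $C_{k_r}=\emptyset$. The sets

$$W_i:=(J\cap C_{k_{i-1}})\setminus C_{k_i},\qquad 1\le i\le r,$$

partition $J$. For $i=r,r-1,\dots,1$, test whether $\xi_{k_i}\in W_i$. At the first success, stop and report $\xi_{k_i}$. If all tests fail, report "censored".

If $W_i\neq\emptyset$, then $C_{k_i}\subseteq J$, so $W_j=C_{k_{j-1}}\setminus C_{k_j}$ for $j>i$. The report thus falls in a Borel set $B\subseteq W_i$ with probability

$$\frac{D_a(B)}{D_a(\overline{C_{k_i}})}\prod_{j=i+1}^r\frac{D_a(\overline{C_{k_{j-1}}})}{D_a(\overline{C_{k_j}})}=D_a(B).$$

The denominators are almost surely positive. So the report has the correct conditional law.

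A failed test on entry $k_j$ reveals exactly that $\xi_{k_j}\notin C_{k_j}\cup W_j$. These are the replacements made by U1 and U2. Each test concerns a single entry, so the invariant is preserved.

(ii) The intervals only grow, and closed entries stay closed. Hence $d(s)$ never decreases.

Suppose that $s\in J$ and $c_a\ge s$. Let $k_i=d(s)+1$, so that $s\in C_{k_{i-1}}\setminus C_{k_i}$. Under U2, the new interval of entry $k_i$ contains $s$. Under U1, we have $c_a\notin C_{k_i}$, so entry $k_i$ is either closed or receives $C_{k_{i-1}}$. In all cases $d(s)$ increases. ∎

**Proof of Theorem 1.** *Step 1: confidence bounds.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1). Let $P_k$ be the empirical measure of $k$ independent draws from $P$, and consider a class of sets with shatter function $S$. Then each of

$$\sup_I\frac{P(I)-P_k(I)}{\sqrt{P(I)}}\qquad\text{and}\qquad\sup_I\frac{P_k(I)-P(I)}{\sqrt{P_k(I)}}$$

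exceeds $r$ with probability at most $4S(2k)e^{-kr^2/4}$. For intervals, $S(2k)\le4k^2$. Hence, for $k\le T$,

$$\Pr\Big(\sup_I\big|\sqrt{P_k(I)}-\sqrt{P(I)}\big|>\sqrt{\beta/k}\Big)\le32k^2e^{-\beta/4}\le\frac1{nT^2}.$$

If $I\subseteq Z_j$, every open entry $k\le2^j$ has $I\subseteq C_k$. By Lemma 2(i), $p_j(I)$ is then the empirical frequency of $I$ among $\xi_1,\dots,\xi_{2^j}$. Outside the event above, $0\le\sqrt{D_a(I)}-\sqrt{\varphi_j(I)}\le2\sqrt{\beta/2^j}$, and therefore

$$0\le D_a(I)-\varphi_j(I)\le4\sqrt{\beta D_a(I)/2^j}.\tag{A-1}$$

Let $\mathcal E^t$ be the event that (A-1) holds at the start of period $t$ for all $a$, all $j$ and all intervals $I\subseteq Z_j$. This event is determined by the past. A union bound over $a$ and $j$ gives $\Pr(\bigcap_t\mathcal E^t)\ge1-1/T$.

*Step 2: optimism.* Let $G_a$ be the distribution function of $D_a$. On $\mathcal E^t$ we have $\hat G_a\le G_a$. Take independent uniform variables $U_a$ and write $c_a^t=G_a^{-1}(U_a)$ and $\hat c_a=\hat G_a^{-1}(U_a)$. Then $\hat c\ge c^t$.

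The value $z(x,c)$ is nondecreasing in $c$, so $\hat z^t\ge z^*$ on $\mathcal E^t$. Also $z(x^t,\hat c)\le\hat c^\top y^t$. Thus, on $\mathcal E^t$,

$$z^*-z_D(x^t)\le\hat z^t-z_D(x^t)\le\sum_a\int_0^1\mathbb E\big[\mathbb 1\{y_a^t>h\}(\hat c_a-c_a^t)\,\big|\,\text{past}\big]\,dh.\tag{A-2}$$

*Step 3: one activity in one period.* Fix $a$ and $h$. Let $J_t$ be the set $J^h$ of period $t$, put $\tau_t:=D_a(J_t)$, and let $d_t$ be the depth at the start of the period. Define

$$S^*:=\{s:\ D_a([0,s])\ge1/T,\ D_a([s,1])\ge1/T\},\qquad V_t:=\int_{J_t\cap S^*}\frac{D_a(ds)}{1+d_t(s)}.$$

The set $S^*$ is an interval, and its complement has mass at most $2/T$.

Condition on the past and on $c^t_{-a}$, and assume $\mathcal E^t$. Up to null sets, $c_a^t\in J_t\cap[0,s]$ means $U_a\le D_a(J_t\cap[0,s])$, and $\hat c_a>s$ means $U_a>\hat G_a(s)$. The conditional expectation of $\mathbb 1\{y_a^t>h\}(\hat c_a-c_a^t)$ is therefore

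$$\int_0^1\big(D_a(J_t\cap[0,s])-\hat G_a(s)\big)_+\,ds.\tag{A-3}$$

Put $I:=J_t\cap[0,s]\cap S^*$. Each $\varphi_j$ is monotone under inclusion, so (A-1) gives

$$D_a(I)-\hat G_a(s)\le D_a(I\cap\{d_t=0\})+4\sum_j\sqrt{\beta D_a(I\cap Z_j)/2^j}.$$

The first term is at most $V_t\le\sqrt{V_t}$. The sum has at most $\lambda$ terms, and $1+d_t\le2^{j+1}$ on $Z_j$. By the Cauchy–Schwarz inequality, the second term is at most $4\sqrt{2\beta\lambda V_t}$. Hence (A-3) is at most

$$2/T+7\sqrt{\beta\lambda V_t}.\tag{A-4}$$

*Step 4: summing over periods.* Let $\chi_t(s):=\mathbb 1\{s\in J_t,\ c_a^t\ge s\}$. Given the past and $c^t_{-a}$, its expectation is $\mathbb 1\{s\in J_t\}D_a([s,1])$. Since $J^h\subseteq J^0$, Lemma 2(ii) gives

$$\sum_t\frac{\chi_t(s)}{1+d_t(s)}\le1+\ln T\le\lambda .$$

Also $\tau_t\ge D_a([0,s])$ for $s\in J_t$. With the convention $0/0=0$, we obtain

$$\mathbb E\sum_t\frac{V_t}{\tau_t}\le\lambda\int_{S^*}\frac{D_a(ds)}{D_a([0,s])\,D_a([s,1])}\le\lambda\int_{S^*}\Big(\frac1{D_a([0,s])}+\frac1{D_a([s,1])}\Big)D_a(ds)\le2\lambda^2 .$$

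The middle inequality uses $D_a([0,s])+D_a([s,1])\ge1$. For the last one, note that when $s\sim D_a$, each of these two quantities is stochastically at least uniform. Each is also at least $1/T$ on $S^*$. So each reciprocal integrates to at most $1+\ln T$.

By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_t\sqrt{V_t}\le\lambda\Big(2\,\mathbb E\sum_t\tau_t\Big)^{1/2}.$$

Moreover, $\int_0^1\mathbb E\,\tau_t\,dh=\mathbb E\,y_a^t$. Sum (A-4) over $t$, integrate over $h$, and apply Jensen's inequality. The expected total contribution of activity $a$ to (A-2) is at most

$$2+10\Big(\beta\lambda^3\sum_t\mathbb E\,y_a^t\Big)^{1/2}.$$

Since $\sum_a\sum_ty_a^t\le\ell T$, these contributions sum to at most $2n+10\sqrt{\beta\lambda^3n\ell T}$. Finally, all values lie in $[0,\ell]$, so the periods in which $\mathcal E^t$ fails add at most $\ell$ in expectation. This proves both bounds. ∎

## Appendix B: Proof of Theorem 3

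Start from the network of Theorem 2 with $\eta=0.95$. Give all arcs capacity one, and place a unit supply at $v_0$ and a unit demand at $v_6$. By symmetry, every resource closes the same number $M$ of arcs.

For each resource $r$, add a node $s_r$ with supply $M$, a node $t_r$ with demand $M$, and a hub $h_r$. Add two arcs of capacity $M$: an arc $s_r\to h_r$ of cost $0$, and a *penalty arc* $s_r\to t_r$ of cost $1$. The arcs $s_r\to h_r$ are the interdictable ones, and the leader may close at most $m$ of them.

For each arc $a$ and each resource $r$ that used to close it, insert a *gate* in series with $a$. The gate interrupts the route, which now ends at a new node $p$ and resumes from a new node $p'$. Add the arcs $h_r\to p'$, $p'\to p$ and $p\to t_r$, each with capacity one and cost zero. Since $q$ is fixed, the number of arcs grows by a constant factor.

Suppose that $s_r\to h_r$ is closed. Then the penalty arc carries $M$ units, and no other flow enters $t_r$ or leaves $h_r$. No flow can enter $p$ or leave $p'$, so every gate of $r$ is impassable.

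Suppose instead that $s_r\to h_r$ is open and the penalty arc is unused. Then all $M$ arcs $h_r\to p'$ and all $M$ arcs $p\to t_r$ are saturated. At each gate, the route's flow into $p$ and its flow out of $p'$ both equal one minus the flow on $p'\to p$. So the gate behaves as an ordinary arc of cost zero.

Consequently, flows that avoid the penalty arcs of unused resources correspond bijectively to unit flows in the original interdicted network. Their costs differ by $M\sum_rx_r$. Any other vertex is integral, so it costs at least $M\sum_rx_r+1$. Since $z(x,c)\le1$, the follower's optimal value is

$$M\sum\nolimits_rx_r+z(x,c).$$

Whenever $z(x,c)<1$, his response corresponds to a shortest path, selected by an order that depends only on $x$. The feedback is then a known function of that path and its arc costs.

The coupling in the proof of Theorem 2 uses the real response only when $z(x,c)<1$, so it applies unchanged. The optimal value is at least $Mm+1-\varepsilon$. For every policy there is a $\sigma$ under which the expected cost is at most $Mm+\varepsilon$ in each period up to $T_m$. Finally, $T_m\ge2^m\ge2^{n^{1/14}}$ for large $m$. ∎
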